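\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TC}{\mathrm{TC}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Pemp}{\hat P_n}
\newcommand{\dkl}[2]{\mathrm{D}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ov}{\mathrm{ov}}

\title{Distance from the faces forces dependence in a deviation event,\\ with sharp constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponent of the event that the empirical measure of $n$ independent and identically distributed draws lies in a given set is a marginal rate plus a total correlation.
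The second term, the dependence, is known to be zero exactly on the faces, the events that restrict all draws to one set.
This paper replaces its nonnegativity by sharp lower bounds, valid for every $n\ge2$, every measurable space and every event of positive probability.
Let $d$ be the total variation distance from the conditioned sample to the samples conditioned on faces, and let $\theta=1-d$.
The dependence is at least $d\log2-O(d^{3/2})$, and the slope $\log 2$ is optimal.
It is also at least $(n-1)\log\frac{n}{n-1}-O(\theta\log(e/\theta))$.
Both this threshold, which increases to one nat, and the order of the error are optimal.
The implied constants are absolute.
The threshold is the first of a sequence.
For $k\le n/2-1$, relax the faces by allowing constraints on counts up to $k$.
As the overlap of an event with all such sets tends to zero, its least possible dependence tends to minus the log-probability that a binomial count of $n$ trials with mean $k+1$ equals its mean.
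\end{abstract}

\section{Introduction}
\label{sec:intro}

The bounds of Chernoff, Sanov and Csisz\'ar compare the probability that an empirical measure $\Pemp$ lies in a set $\cA$ with a relative entropy from the population $P$.
An exact formula lies behind them.
Let $\mu$ be the law of the $n$ draws given $\Pemp\in\cA$, and let $\omega$ be the law of one draw under $\mu$.
Then
\begin{equation}
\label{eq:split}
  -\log\Pr(\Pemp\in\cA) = n\,\dkl{\omega}{P} + \TC(\cA),
  \qquad \TC(\cA):=\dkl{\mu}{\omega^{\otimes n}}
\end{equation}
The formula goes back to Csisz\'ar \cite{csiszar}; see also \cite{bal20}.
Balsubramani \cite{bal26} writes it at a general reference law, calls its terms the rate and the dependence, and relates them to the geometry of $\cA$.

An exact formula is only as informative as the estimates available for its terms.
For a general event on a general space, the lower bound in \cite{bal26} is $\TC(\cA)\ge0$, with equality exactly when the event is a face: all draws lie in one set.
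This leaves open whether small dependence makes an event close to a face, and how much dependence an event must have if it resembles no face.
The enumerations in \cite{bal26} suggest some rigidity.
Among their $1538$ configurations at the smaller sample sizes, only $11$ that are not faces have dependence below $0.24$ nats, and one piece dominates each of these.

This paper answers both questions, uniformly in $n\ge2$, in the space and in the population (Theorem~\ref{thm:main}).
Near a face, the dependence measured in bits bounds the total variation distance to the faces, to first order and with constant one.
Far from the faces there is a gap.
As the distance tends to one, the least possible dependence tends to
\[
  \tau_{n,1}=(n-1)\log\frac{n}{n-1}
\]
which is $\log2$ at $n=2$ and increases to $1$.
An event whose dependence is $\eta$ below this threshold overlaps a face by at least a constant times $\eta/\log(e/\eta)$.
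The slope, the threshold and this order are optimal at every $n\ge2$ (Proposition~\ref{prop:sharp}).

At the threshold a second mechanism becomes available, in which one exceptional draw produces the event.
Each further exceptional draw, up to $n/2$ of them, has its own exact threshold (Theorem~\ref{thm:ladder}).
As $n\to\infty$ the $j$th threshold tends to $\log(j!\,e^j/j^j)$, which gives the sequence $1,\ 1.307,\ 1.496,\dots$

Section~\ref{sec:results} states these results on a measurable space.
Section~\ref{sec:finite} applies them inside the simplex of a finite alphabet, and Section~\ref{sec:classical} to the slack of the classical bounds.
Section~\ref{sec:related} discusses earlier work.
The proofs are in Appendix~\ref{app:proofs}.

\section{Setup}
\label{sec:setup}

Throughout, $n\ge2$ and logarithms are natural.
The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

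\subsection{The identity at a reference law}

The draws $Z_1,\dots,Z_n$ are independent with law $P$ on a measurable space $\cX$.
The event $E=\{\Pemp\in\cA\}\subseteq\cX^n$ is measurable and has probability $p>0$.
A reference law is a distribution $R$ for which $\dkl{R}{P}$ and $\dkl{\omega}{R}$ are finite.
With $g=\log(dR/dP)$ and $\ip{g}{t}=\int g\,dt$, Theorem~3.1 of \cite{bal26} states that
\begin{equation}
\label{eq:reference}
  -\log p = n\,\dkl{R}{P}+n\,\ip{g}{\omega-R}+n\,\dkl{\omega}{R}+\TC(\cA)
\end{equation}
The first three terms sum to $n\,\dkl{\omega}{P}$, and the choice $R=\omega$ gives \eqref{eq:split}.

\subsection{Faces and overlap}

The \emph{overlap} of $E$ with another event $B$ is
\[
  \ov(E,B):=\frac{P^{\otimes n}(E\cap B)}{\max\{P^{\otimes n}(E),\,P^{\otimes n}(B)\}}
\]
When $B$ has positive probability, $1-\ov(E,B)$ is the total variation distance between the laws of the sample given $E$ and given $B$.
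An overlap of $\theta$ means that each event has conditional probability at least $\theta$ given the other.
Their exponents then differ by at most $\log(1/\theta)$.

Write $N(G)$ for the number of draws in $G\subseteq\cX$.
A \emph{$k$-face} is an event
\[
  \{N(G_i)\ge i\ \text{ for }1\le i\le k\}\ \cap\ \{N(H_j)\le j\ \text{ for }0\le j\le k\}
\]
with measurable sets $G_i$ and $H_j$.
A $0$-face is a face $F^n$, where $F$ is the complement of $H_0$.
For example, the event that a fixed predictor makes at most $k$ training errors is a $k$-face.
Put
\[
  \theta_k(\cA):=\sup_{B\text{ a $k$-face}}\ov(E,B),\qquad
  \theta(\cA):=\theta_0(\cA),\qquad d(\cA):=1-\theta(\cA)
\]
Thus $d(\cA)$ is the total variation distance from $\mu$ to the family of laws $P(\cdot\mid F)^{\otimes n}$.

\subsection{The binomial thresholds}

For $0\le j\le n$ let
\[
  b_{n,j}:=\binom nj\Bigl(\frac jn\Bigr)^{j}\Bigl(1-\frac jn\Bigr)^{n-j},\qquad \tau_{n,j}:=-\log b_{n,j}
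\]
The number $b_{n,j}$ is the largest probability that a binomial count of $n$ trials can give to the value $j$.
If $0<P(G)<1$, the event $\{N(G)=j\}$ has dependence exactly $\tau_{n,j}$.
Indeed $\omega(G)=j/n$, and $\mu$ is $\omega^{\otimes n}$ conditioned on the same event.

\section{Results on a measurable space}
\label{sec:results}

\subsection{The identity with a geometric remainder}

\begin{theorem}[Distance from the faces forces dependence]
\label{thm:main}
There is an absolute constant $C$ with the following property.
For every $n\ge2$, every $P$ and every $\cA$ with $p>0$, writing $d=d(\cA)$ and $\theta=\theta(\cA)$,
\begin{equation}
\label{eq:main}
  \TC(\cA)\ \ge\ \max\Bigl\{\frac dC,\quad d\log2-Cd^{3/2},\quad \tau_{n,1}-C\,\theta\log\frac e\theta\Bigr\}
\end{equation}
Hence, at every reference law, the exponent exceeds the first three terms of \eqref{eq:reference} by at least this amount.
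\end{theorem}

The first bound is useful at every distance, the second near $d=0$ and the third near $d=1$.
At each end there are matching examples on two or three letters.

\begin{proposition}[Sharpness]
\label{prop:sharp}
There are absolute constants $c,C>0$ such that, for every $n\ge2$:
\begin{enumerate}
\item[(i)] for every $0<d\le c$, some population and event on three letters have $d(\cA)=d$ and $\TC(\cA)\le d\log2+Cd^2$;
\item[(ii)] for every $0<\theta\le c$, some population and half-space on two letters have $\theta(\cA)=\theta$ and $\TC(\cA)\le\tau_{n,1}-c\,\theta\log(1/\theta)$.
\end{enumerate}
\end{proposition}

Let $\Psi_n(d)$ be the infimum of $\TC(\cA)$ over all spaces, populations and events with $d(\cA)\ge d$.
The two results show that, uniformly in $n\ge2$,
\[
  \Psi_n(d)=d\log2+O(d^{3/2})\quad(d\to0),\qquad
  \tau_{n,1}-\Psi_n(1-\theta)\asymp\theta\log\frac1\theta\quad(\theta\to0)
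\]

\subsection{Small dependence without symmetry}

The first two bounds in \eqref{eq:main} need neither identical laws nor a symmetric event.

\begin{theorem}[Stability of product sets]
\label{thm:box}
Let $\mathbf P=P_1\otimes\dots\otimes P_n$, let $E$ be any event with $\mathbf P(E)>0$, and let $T$ be the relative entropy of $\mathbf P(\cdot\mid E)$ from the product of its marginals.
There is a product set $B=F_1\times\dots\times F_n$, possibly empty, with
\[
  \mathbf P(E\,\triangle\,B)\le\Bigl(\frac{T}{\log2}+CT^{3/2}\Bigr)\,\mathbf P(E)
\]
where $C$ is absolute.
If the $P_i$ are equal and $E$ is invariant under permutations, the $F_i$ can be taken equal.
\end{theorem}

At $T=0$ this recovers the fact that zero dependence forces a face \cite[Proposition~3.3]{bal26}.

\subsection{The higher thresholds}

\begin{theorem}[Exact thresholds]
\label{thm:ladder}
Let $k$ be an integer with $0\le k\le n/2-1$.
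\begin{enumerate}
\item[(i)] If $0<\eta\le1$ and $\TC(\cA)\le\tau_{n,k+1}-\eta$, then
\[
  \theta_k(\cA)\ge\exp\Bigl(-\Bigl(\frac{k+2}{\eta}\Bigr)^{C}\Bigr)
\]
where $C$ is absolute.
\item[(ii)] There are populations and events on two letters with $\TC(\cA)=\tau_{n,k+1}$ and with $\theta_k(\cA)$ arbitrarily small.
\end{enumerate}
\end{theorem}

The $k$-face in (i) is built from level sets of $d\omega/dP$, so the law of a single conditioned draw supplies its constraints.
The threshold is exact for every $n$ and $k$ in the stated range.
The lower bound on the overlap is not claimed to be optimal; at $k=0$, Theorem~\ref{thm:main} gives the optimal order.

\section{Results on a finite alphabet}
\label{sec:finite}

For an event that avoids the boundary of the simplex, the overlap is controlled by the probability alone.

\begin{corollary}[Interior events]
\label{cor:interior}
Let $\cX$ be finite and let $P$ have full support.
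\begin{enumerate}
\item[(i)] If every sample in $E$ contains every letter, then $\TC(\cA)\ge\tau_{n,1}-Cp\log(e/p)$.
\item[(ii)] Fix $P$ and $j\ge1$. Let $\cA_n$ define events of positive probability tending to zero, all of whose samples contain every letter at least $j$ times. Then $\liminf_n\TC(\cA_n)\ge\log(j!\,e^j/j^j)$.
\end{enumerate}
\end{corollary}

On two letters, the event that the first letter occurs exactly $j$ times attains the limit in (ii).

\section{Consequences for the classical bounds}
\label{sec:classical}

Consider the bound $p\le e^{-nJ}$ in two cases.
In the first, $\cA$ is convex, the alphabet is finite, and $J=\inf_{Q\in\cA}\dkl QP$.
In the second, the space is arbitrary, $E=\{\sum_i\ell(Z_i)\ge na\}$ for a real statistic $\ell$, and $J=\sup_{\lambda\ge0}\{\lambda a-\log\EV_Pe^{\lambda\ell}\}$ is Chernoff's exponent.

\begin{corollary}[Nearly tight bounds]
\label{cor:chernoff}
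In both cases, \eqref{eq:main} and Theorem~\ref{thm:ladder}(i) hold with the slack $-\log p-nJ$ in place of $\TC(\cA)$.
The thresholds $\tau_{n,k+1}$ remain optimal.
\end{corollary}

In particular, Chernoff's bound can come within a factor $e^{-\eta}(1-1/n)^{-(n-1)}$ of the truth only if the tail event overlaps a face by at least $c\,\eta/\log(e/\eta)$.
No moment condition is needed.

\section{Relation to existing results}
\label{sec:related}

\paragraph{The identity.}
Equation~\eqref{eq:split} is in \cite{csiszar,bal20}.
Equation~\eqref{eq:reference} and the characterization of zero dependence are in \cite{bal26}, the closest earlier work.
On the Boolean cube, nonnegativity of the dependence gives the entropic proof of Chang's inequality \cite{imr}.

\paragraph{Stability of independence.}
Pinsker's inequality puts $\mu$ within $\sqrt{\TC(\cA)/2}$ of $\omega^{\otimes n}$ in total variation.
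Marton's inequality gives a transport version, as discussed in \cite{austin}.
Both approximate the law by a product law, which need not come from a face.
Ellis, Friedgut, Kindler and Yehudayoff \cite{efky} approximate a set by a product set.
Using mutual information, they prove stability for the Loomis--Whitney and uniform cover inequalities, with an error linear in the deficit and a constant that depends on the dimension.
The linear order in a fixed dimension is theirs.
For total correlation, Theorem~\ref{thm:box} gives a bound free of the dimension, with the optimal leading constant.
It is in the spirit of the Friedgut--Kalai--Naor theorem \cite{fkn}.

\paragraph{Anti-concentration.}
The proofs of the thresholds adapt Erd\H os's antichain argument for the Littlewood--Offord problem \cite{erdos} and Lubell's random chains \cite{lubell}.
They also use Esseen's form of the Kolmogorov--Rogozin inequality \cite{esseen}.
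The limit $b_{n,1}\to1/e$ is the Poisson constant familiar from edge statistics of graphs \cite{ahkt} and from the anti-concentration inequalities of \cite{fks}.
Those results bound point probabilities of a given statistic.
Here the statistic is the log-likelihood ratio that the event itself generates, and the conclusion concerns the shape of the event.

\paragraph{Prefactors in tail bounds.}
The factor missing from Chernoff's bound is known asymptotically for a fixed regular law \cite{br}, and was estimated for bounded summands by Talagrand \cite{talagrand}.
The piecewise linear test functions used below are a standard device in that subject \cite{bentkus}.
Corollary~\ref{cor:chernoff} addresses the inverse question of which events can have a small missing factor.

\appendix
\section{Proofs}
\label{app:proofs}

The proofs share one change of measure, stated here in the setting of Theorem~\ref{thm:box}.
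Let $p=\mathbf P(E)$, let $\mu=\mathbf P(\cdot\mid E)$ have marginals $\omega_i$, and put
\[
  h_i=\frac{d\omega_i}{dP_i},\qquad \nu=\omega_1\otimes\dots\otimes\omega_n,\qquad
  X_i=\log h_i(Z_i),\qquad Y=\sum_iX_i+\log p
\]
Under $\nu$ the $X_i$ are independent.
They are integrable because $h_i\le1/p$ and $u\log u$ is bounded on $[0,1/p]$.
The set $\prod_i\{h_i>0\}$ has full measure under $\mu$ and $\nu$, and on it $d\mathbf P=p\,e^{-Y}d\nu$.
So, with $T=\dkl\mu\nu$ and for every measurable $B$ inside that set,
\begin{equation}
\label{eq:com}
  d\mu=\ind_E\,e^{-Y}d\nu,\qquad T=-\EV_\mu Y,\qquad \mathbf P(B)/p=\EV_\nu[e^{-Y};B]
\end{equation}

\subsection{Proof of Theorem~\ref{thm:box}}

The empty set works when $T$ exceeds any given absolute constant, so assume that $T$ is small.
Unmarked expectations and probabilities are under $\nu$.

\paragraph{Step 1: $Y$ is a sum of mostly small terms.}
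Let $f=\ind_Ee^{-Y}$ and $\phi(u)=u\log u-u+1\ge0$, so that $\EV f=1$ and $\EV\phi(f)=T$.
For $|t|\le1$,
\[
  |e^{\mathrm itY}-1+\mathrm it(f-1)|\le C\phi(f)
\]
Off $E$, the left side is at most $3$ and $\phi(f)=1$.
On $E$, the left side is $O(Y^2)$ near $Y=0$ and at most $3+e^{-Y}$ everywhere, while $\phi(f)=1-(1+Y)e^{-Y}$ is at least $cY^2$ for $|Y|\le1$ and at least $c(1+e^{-Y})$ otherwise.
Taking expectations gives
\begin{equation}
\label{eq:cf}
  |\EV e^{\mathrm itY}-1|\le CT\qquad(|t|\le1)
\end{equation}
Let $X_i'$ be an independent copy of $X_i$.
By independence,
\[
  \sum_i\EV[1-\cos t(X_i-X_i')]=\sum_i\bigl(1-|\EV e^{\mathrm itX_i}|^2\bigr)\le-\log|\EV e^{\mathrm itY}|^2\le CT
\]
Integrating over $t\in[0,1]$ gives $\sum_i\EV\min\{1,(X_i-X_i')^2\}\le CT$.

Let $t_i$ minimize $t\mapsto\EV[1-e^{-(X_i-t)^2}]$.
A minimizer exists because the function is continuous, is below one, and tends to one at infinity.
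In the symmetric case take the $t_i$ equal.
The minimum is at most the average value at $t=X_i'$, and the derivative vanishes at $t_i$.
Hence
\[
  \sum_i\EV\min\{1,(X_i-t_i)^2\}\le CT,\qquad \EV\bigl[(X_i-t_i)e^{-(X_i-t_i)^2}\bigr]=0
\]
Since $|e^{\mathrm ity}-1-\mathrm itye^{-y^2}|\le C\min\{1,y^2\}$, the characteristic function of $\sum_i(X_i-t_i)$ is within $CT$ of one on $[-1,1]$.
With $y_0=\sum_it_i+\log p$, comparison with \eqref{eq:cf} gives $|e^{\mathrm ity_0}-1|\le CT$ on $[-1,1]$, so $|y_0|\le CT$.

Set $\xi_i=X_i-t_i+y_0/n$, so that $Y=\sum_i\xi_i$.
Call $i$ a jump if $|\xi_i|>1/10$, and let $N$ be the number of jumps.
Put $\xi_i^0=\xi_i\ind\{|\xi_i|\le1/10\}$ and $Y^0=\sum_i\xi_i^0$.
The functions $\min\{1,y^2\}$ and $ye^{-y^2}$ are Lipschitz, and $|\xi_i^0-\xi_ie^{-\xi_i^2}|\le C\min\{1,\xi_i^2\}$.
Therefore
\begin{equation}
\label{eq:small}
  \sum_i\Bigl(\Pr(i\text{ is a jump})+|\EV\xi_i^0|+\EV(\xi_i^0)^2\Bigr)\le CT
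\end{equation}
Independence and a second-order expansion of the exponential now give, for real $\lambda$,
\begin{equation}
\label{eq:mgf}
  \EV(Y^0)^2\le CT,\qquad
  \EV e^{N+\lambda Y^0}\le\exp\bigl(CT(1+\lambda^2e^{|\lambda|/10})\bigr)
\end{equation}
Both bounds remain true when some coordinates are omitted from $N$ and $Y^0$.

\paragraph{Step 2: the product set.}
Put $r_i=e^{-\xi_i}$ and $\rho=\prod_ir_i=e^{-Y}$.
Let $F_i=\{h_i>0,\ r_i\le2\}$ and $B=\prod_iF_i$, and let $N'$ count the indices with $Z_i\notin F_i$.
The laws $\mu$ and $\nu$ have the same marginals, so $\mu(B^c)\le\EV N'$.
By \eqref{eq:com},
\begin{equation}
\label{eq:symdiff}
  \frac{\mathbf P(E\triangle B)}p=\frac{\mathbf P(B)}p-1+2\mu(B^c)\le\EV\,\Xi,
  \qquad \Xi:=\rho\ind_B+2N'-1
\end{equation}

\paragraph{Step 3: a lower bound on $T$.}
Write $\sigma=\log2$ and define
\begin{gather*}
  a(r)=\max\{1-\sigma,\ \sigma(\min\{r,2\}-1)\},\qquad
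  A=1-\sigma+\sum_i\bigl(a(r_i)-(1-\sigma)\bigr),\\
  \Phi(r,a)=a-r\,(a-\log r)_+
\end{gather*}
The variable $A$ is a sum of functions of single coordinates, so $\EV_\mu A=\EV A$.
By \eqref{eq:com},
\begin{equation}
\label{eq:dual}
  T=\EV_\mu A-\EV_\mu[A-\log\rho]\ge\EV\,\Phi(\rho,A)
\end{equation}
For every $r>0$,
\begin{equation}
\label{eq:onevar}
  \Phi(r,a(r))\ge\sigma(\min\{r,2\}-1)
\end{equation}
If $\log r\ge a(r)$, the left side is $a(r)$ and the claim is immediate.
Otherwise $a(r)=1-\sigma$, because $\sigma(\min\{r,2\}-1)\le(\log r)_+$ by concavity of the logarithm.
The left side then equals $\phi(r)+\sigma(r-1)$, which suffices.

\paragraph{Step 4: comparison.}
By \eqref{eq:symdiff} and \eqref{eq:dual}, it remains to show that $\mathcal E:=\sigma\Xi-\Phi(\rho,A)$ has mean at most $CT^{3/2}$.
If $T=0$, all $\xi_i$ vanish and $\mathcal E=0$, so let $T>0$.
A coordinate that is not a jump has $r_i\le2$ and $a(r_i)=1-\sigma$.

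On $\{N=0\}$ we have $\Xi=\rho-1$ and $\Phi(\rho,A)=\min\{1-\sigma,\ \phi(\rho)+\sigma(\rho-1)\}$.
Hence $\mathcal E\le\rho\,\ind\{\rho>1/\sigma\}$.
Here $\rho=e^{-Y^0}$ and $\log(1/\sigma)>1/3$, so $\mathcal E\le e^{-(\lambda-1)/3}e^{-\lambda Y^0}$ for every $\lambda\ge1$.
With $\lambda=1+6\log(1/T)$, \eqref{eq:mgf} bounds the contribution by $CT^2$.

On $\{N=1\}$, with the jump at $i$, we have $A=a(r_i)\le\sigma$ and $\rho=r_ie^{-Y^0}$.
The map $s\mapsto e^s(A-s)_+$ is Lipschitz with constant $e^A\le2$.
So \eqref{eq:onevar} gives $\Phi(\rho,A)\ge\sigma(\min\{r_i,2\}-1)-2|Y^0|$.
Also $\Xi\le\min\{r_i,2\}e^{|Y^0|}-1$.
Thus $\mathcal E\le4|Y^0|e^{|Y^0|}$, where $Y^0$ involves only the other coordinates.
Summing over $i$ and using \eqref{eq:small}, \eqref{eq:mgf} and the Cauchy--Schwarz inequality bounds the contribution by $CT^{3/2}$.

On $\{N\ge2\}$ we have $0\le A\le N$, so $\Phi(\rho,A)\ge-e^{A-1}\ge-e^N$.
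Also $\Xi\le2^Ne^{|Y^0|}+2N$.
Thus $\mathcal E\le Ce^{N+|Y^0|}$.
Summing over the positions of two jumps and using \eqref{eq:small} and \eqref{eq:mgf} bounds the contribution by $CT^2$.
\qed

\subsection{Lemmas for the thresholds}

\begin{lemma}[Binomial probabilities]
\label{lem:binomial}
Let $\beta_j=\binom njq^j(1-q)^{n-j}$.
\begin{enumerate}
\item[(i)] $b_{n,j}=b_{n,n-j}$, and $b_{n,j}$ decreases in $j$ for $j\le n/2$. For fixed $j\ge1$ it decreases in $n$ to $j^je^{-j}/j!\ge1/(e\sqrt j)$.
\item[(ii)] If $q\le3/5$ and $j\ge2$, then $\beta_j\le b_{n,1}-1/100$.
\item[(iii)] If $q\le1/2$, $l\le n/2$ and $j\ge l$, then $\beta_j\le b_{n,l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $m_j=j^je^{-j}/j!$ and $m_0=1$, we have $b_{n,j}=m_jm_{n-j}/m_n$.
The ratio $m_{j+1}/m_j$ is $1/e$ at $j=0$ and $(1+1/j)^j/e$ afterwards, so it increases to one.
This gives the monotonicity and the limit.
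The last inequality is Stirling's bound.

(ii) For $j\ge n-1$ and $j\ge2$, the largest value of $\beta_j$ occurs at $q=3/5$.
For $2\le j\le n-2$ we have $\beta_j\le b_{n,2}$.
At $n=2,3,4$ this gives the bounds $0.36$, $0.432$ and $0.375$, against $b_{n,1}=1/2$, $4/9$ and $27/64$.
For $n\ge5$ it gives $\beta_j\le b_{5,2}=0.3456$, against $b_{n,1}>1/e$.

(iii) For $j\le n/2$ use (i).
For $j>n/2$ we have $\beta_j\le\binom nj2^{-n}\le\binom n{\lfloor n/2\rfloor}2^{-n}\le b_{n,\lfloor n/2\rfloor}\le b_{n,l}$.
\end{proof}

From here on the draws are identically distributed and $E=\{\Pemp\in\cA\}$, so $h_i=h$ and $T=\TC(\cA)$.
Define
\[
  S=Y+T,\qquad w(s)=(1+s)_+e^{-s},\qquad \bar w(s)=w(\max\{s,0\}),\qquad \psi(u)=u\log(e/u)
\]
Then $w\le\bar w\le1$, the function $w$ vanishes on $(-\infty,-1]$, and $\bar w$ is nonincreasing.
The function $\psi$ is concave and increasing on $[0,1]$ with $\psi(0)=0$, so $\psi(tu)\ge t\psi(u)$ for $t\in[0,1]$.

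Call $t_0$ a \emph{center} if $\omega(\log h\le t_0)\ge2/5$ and $\omega(\log h\ge t_0)\ge2/5$.
Given a center, put $\xi=\log h-t_0$, with value $-\infty$ where $h=0$, and now write $\xi_i=\xi(Z_i)$.
Given also $M\ge1$, let $\kappa$ clip its argument to $[-M,M]$, and put
\[
  \cV=n\,\EV_\omega\min\{1,\xi^2\},\qquad m=n\,\EV_\omega\kappa(\xi),\qquad \Sigma=\sum_i\kappa(\xi_i)-m
\]
Define the real number $x$ by
\begin{equation}
\label{eq:x}
  S=\sum_i\xi_i-m-x
\end{equation}
Let $N_+$ count the $\xi_i$ above $M$, and let $N_-$ count those below $-M$.

\begin{lemma}[Consequences of the change of measure]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] $e^{-T}\le\EV_\nu[w(S);E]$.
\item[(ii)] $\EV_\nu[w(S);E\cap B]\le\psi(\mu(B))$ for every event $B$.
\item[(iii)] $\ov(E,B)=\mu(B)/\max\{1,\EV_\nu[e^{T-S};B]\}$ for every event $B\subseteq\{h>0\}^n$.
\item[(iv)] $\cV\le Ce^{2T}$.
\item[(v)] $\EV_\nu\Sigma^2\le M^2\cV$ and $\log\EV_\nu e^{\pm\Sigma}\le\min\{M^2e^{2M}\cV,\ 2nM\}$.
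\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:com}, $1=\EV_\mu[1+S]=e^T\,\EV_\nu[(1+S)e^{-S};E]$, which gives (i).
For (ii), put $u=e^{-S}\ind_{E\cap B}$.
Then $w(S)\ind_{E\cap B}\le\psi(\min\{u,1\})$ and $\EV_\nu u=e^{-T}\mu(B)\le\mu(B)$, so Jensen's inequality applies.
Part (iii) restates \eqref{eq:com}.

Esseen's inequality \cite{esseen} states that a sum of $n$ independent copies of a real variable $X$ gives each interval of length one probability at most $C\,(n\,\EV\min\{1,(X-X')^2\})^{-1/2}$, where $X'$ is an independent copy of $X$.
For $X=X_1$, the definition of a center gives $\Pr(|X-X'|\ge t)\ge\frac25\,\omega(|\xi|\ge t)$ for $t>0$.
So (i) yields $e^{-T}\le C\cV^{-1/2}\sum_{l\ge-1}\bar w(l)$, which is (iv).

For (v), use $\kappa(\xi)^2\le M^2\min\{1,\xi^2\}$, together with the bounds $\EV e^{\zeta}\le1+e^{2M}\EV\zeta^2$ and $\EV e^\zeta\le e^{2M}$ for a centered variable with $|\zeta|\le2M$.
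\end{proof}

\begin{lemma}[A weighted chain bound]
\label{lem:chain}
Let $\zeta_1,\dots,\zeta_r$ be independent copies of a real variable $\zeta$ with $\Pr(\zeta\ge-M)>0$.
Let $K$ count those below $-M$, and put $\beta_j=\Pr(K=j)$ and $\delta=\EV[\bar w(\zeta+M-1)\mid\zeta\ge-M]$.
Then for every real $s$,
\[
  \EV\Bigl[w\Bigl(s+\sum_l\zeta_l\Bigr);\,K\ge1\Bigr]\le\max\Bigl\{\beta_1,\ \max_{j\ge2}\beta_j+\delta\Bigr\}
\]
\end{lemma}

\begin{proof}
Assume $\Pr(\zeta<-M)>0$, since otherwise the left side is zero.
Take independent variables $V_l$ with the law of $\zeta$ given $\zeta<-M$, and $W_l$ with its law given $\zeta\ge-M$.
The sums $S_j=s+\sum_{l\le j}V_l+\sum_{l\le r-j}W_l$ decrease in $j$, and the left side equals $\EV\sum_{j\ge1}\beta_jw(S_j)$.
Let $j^*$ be the largest $j\ge1$ with $S_j>-1$.
If there is none, the sum is zero.
If $j^*=1$, it is at most $\beta_1$.
If $j^*=j\ge2$, it is at most
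\[
  \beta_j+\bar w(S_{j-1})\le\beta_j+\bar w(W_{r-j+1}+M-1)
\]
The event $\{j^*=j\}$ is independent of $W_{r-j+1}$, so the last term has conditional mean $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $1-\ov(E,B)\le P^{\otimes n}(E\triangle B)/p$, Theorem~\ref{thm:box} gives $d\le T/\log2+CT^{3/2}$.
Together with $d\le1$, this proves the first bound.
The second is trivial if $T\ge d\log2$, and otherwise follows from $T^{3/2}\le d^{3/2}$.

For the third, put $b=b_{n,1}\in(1/e,1/2]$ and assume that $\eta:=\tau_{n,1}-T$ is positive.
We must show that $\eta\le C\psi(\theta)$.
Lemma~\ref{lem:basic} gives $\cV\le C$ and
\begin{equation}
\label{eq:excess}
  \EV_\nu[w(S);E]\ge b\,e^\eta\ge b+\eta/e
\end{equation}

\paragraph{Step 1: the face.}
Choose the center so that $\omega(\xi<0)\le2/5$ and $\omega(\xi>0)\le3/5$.
Let $\varepsilon=1/2200$, and fix an absolute $\Gamma\ge1$ with $\bar w(\Gamma-1)\le\varepsilon$.
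The sets $\{M-\Gamma\le|\xi|\le M+\Gamma\}$ for $M=3\Gamma,6\Gamma,\dots$ are disjoint and have total $\omega$-mass at most $\cV/n$.
So we can fix such an $M\le C$ with
\begin{equation}
\label{eq:annulus}
  \omega(M-\Gamma\le|\xi|\le M+\Gamma)\le\varepsilon/n
\end{equation}
Let $F=\{\xi\ge-M\}$.
On $F^n$ we have $S\ge\Sigma-x$.
Parts (iii) and (v) of Lemma~\ref{lem:basic} therefore give
\begin{equation}
\label{eq:theta}
  \theta\ge c\,\mu(F^n)\min\{1,e^{-x}\}
\end{equation}

\paragraph{Step 2: the case of $x$ bounded above.}
Apply Lemma~\ref{lem:chain} to $\xi_1,\dots,\xi_n$.
By \eqref{eq:annulus} we have $\delta\le2\varepsilon$, so Lemma~\ref{lem:binomial}(ii) gives $\EV_\nu[w(S);N_-\ge1]\le b$.
By \eqref{eq:excess} and Lemma~\ref{lem:basic}(ii), $\psi(\mu(F^n))\ge\eta/e$.
With \eqref{eq:theta}, this finishes the proof when $x\le x_0$, for any absolute constant $x_0$.
Assume from now on that $x>x_0$, where $x_0$ is large compared with the constants below, none of which depends on it.

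\paragraph{Step 3: a large $x$ requires exactly one large draw.}
Let $q=\omega(\xi>M)$ and $\beta_i=\nu(N_+=i)$.
Since $q\le3/5$ and $nq\le\cV$, we have $\beta_0\ge c$.
Let $W_1,\dots,W_n$ be independent with the law of $\xi$ under $\omega$ given $\xi\le M$.
Then $\EV\exp(\sum_l\kappa(W_l)-m)\le\EV_\nu e^\Sigma/\beta_0\le C$.
Because $W_l\le\kappa(W_l)$ and $\kappa\ge-M$,
\begin{equation}
\label{eq:Wsum}
  \EV\exp\Bigl(\sum_{l\le r}W_l-m\Bigr)\le C\qquad(r=n-1,\,n)
\end{equation}
In particular $1/e<\EV_\nu w(S)\le Ce^{-x}+nq$, so $nq\ge1/4$.

Let $U_1,U_2,\dots$ be further independent variables with the law of $\xi$ given $\xi>M$.
By \eqref{eq:annulus},
\begin{equation}
\label{eq:gaps}
  \EV\bar w(U_1-M-1)\le5\varepsilon,\qquad \EV\bar w(M-W_1-1)\le3\varepsilon
\end{equation}
The sums $S_i=\sum_{l\le i}U_l+\sum_{l\le n-i}W_l-m-x$ increase in $i$, and $S_i$ has the law of $S$ under $\nu$ given $N_+=i$.
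Let $I$ be the least $i$ with $S_i>-1$, or $\infty$ if there is none.
Put $\alpha=\Pr(I\ge2)=\Pr(S_1\le-1)$.
By \eqref{eq:Wsum} and Markov's inequality, there is an absolute $C_1$ with
\begin{equation}
\label{eq:alpha}
  \Pr(U_1\le x-C_1)\le2\alpha
\end{equation}
We bound the mean of $\sum_{i\ne1}\beta_iw(S_i)$ according to the value of $I$.
\begin{itemize}
\item The event $\{I=0\}$ has probability at most $Ce^{-x}$ by \eqref{eq:Wsum}, and the sum is at most one.
\item On $\{I=1\}$ the sum is at most $\bar w(S_2)\le\bar w(U_2-W_{n-1}-1)$.
If $U_2>x-C_1$, this is at most $Cxe^{-x}$.
Otherwise it is at most $\bar w(M-W_{n-1}-1)$.
By independence, \eqref{eq:gaps} and \eqref{eq:alpha}, the contribution is at most $6\varepsilon\alpha+Cxe^{-x}$.
\item On $\{I=i\}$ with $2\le i\le n$, the sum is at most $\beta_i+\bar w(U_{i+1}-M-1)$, and $U_{i+1}$ is independent of this event.
On $\{I=\infty\}$ the sum is zero.
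Lemma~\ref{lem:binomial}(ii) gives $\beta_i\le b-22\varepsilon$, so the contribution is at most $(b-17\varepsilon)\alpha$.
\end{itemize}
Thus
\begin{equation}
\label{eq:notone}
  \EV_\nu[w(S);N_+\ne1]\le(b-11\varepsilon)\alpha+Cxe^{-x}
\end{equation}
Also $\EV_\nu[w(S);N_+=1]\le\beta_1(1-\alpha)$ and $\beta_1\le b$.
Adding the two estimates and comparing with \eqref{eq:excess} gives
\[
  \eta/e+11\varepsilon\alpha+(b-\beta_1)(1-\alpha)\le Cxe^{-x}
\]
Hence each of $\eta$, $\alpha$ and $b-\beta_1$ is at most $Cxe^{-x}$.

\paragraph{Step 4: the face carries a fixed share of the event.}
If $q\ge0.55$, then $\beta_1\le0.55\,n\,(0.45)^{n-1}\le b-0.005$, which Step 3 excludes.
So $q<0.55$, and therefore $\omega(|\xi|\le M)\ge0.05$ and $\Pr(W_1<-M)\le8/9$.
Condition on $U_1$ and apply Lemma~\ref{lem:chain} to $W_1,\dots,W_{n-1}$.
By \eqref{eq:annulus} we have $\delta\le11\varepsilon$.
The count $K$ takes each value from $1$ to $n-2$ with probability at most $1/2$, by Lemma~\ref{lem:binomial}(i), and the value $n-1$ with probability at most $8/9$.
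Therefore
\[
  \EV_\nu[w(S);N_+=1,\,N_-\ge1]\le b\,(8/9+11\varepsilon)\le0.9\,b
\]
With \eqref{eq:excess} and \eqref{eq:notone}, this gives $\EV_\nu[w(S);E\cap F^n]\ge0.1\,b-Cxe^{-x}\ge c$.
So $\mu(F^n)\ge c$ by Lemma~\ref{lem:basic}(ii), and $\theta\ge ce^{-x}$ by \eqref{eq:theta}.
Finally $\eta\le Cxe^{-x}\le C\psi(e^{-x})\le C\psi(\theta)$.
\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) Let $P(\ast)=s$ and $P(0)=P(1)=(1-s)/2$, with $\lambda=ns$ small.
Let $E$ consist of the samples with no $\ast$, together with those that have exactly one $\ast$ and an even number of ones.
Uniformly in $n$,
\[
  p=1-\lambda/2+O(\lambda^2),\qquad n\,\omega(\ast)=\lambda/2+O(\lambda^2)
\]
Since $\dkl\omega P\ge\omega(\ast)\log(\omega(\ast)/s)-\omega(\ast)+s$, equation \eqref{eq:split} gives $T\le(\lambda/2)\log2+O(\lambda^2)$.
The faces $\cX^n$ and $\{0,1\}^n$ have overlaps $p$ and $1-n\,\omega(\ast)$ with $E$.
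Every other face omits $0$ or $1$ and has overlap at most $1/2$.
So $d(\cA)=\lambda/2+O(\lambda^2)$, and by continuity in $s$ it takes every small value.

(ii) On $\{0,1\}$ let $P(1)=s$, with $\lambda=ns$ small.
Let $N$ count the ones, and let $E=\{N\ge1\}$.
The three nonempty faces have overlaps $p$, $s^n/p\le p$ and $0$.
So $\theta(\cA)=p\in[\lambda/2,\lambda]$, and this takes every small value.
Let $R(1)=1/n$ and $\beta_j=R^{\otimes n}(N=j)$.
The chain rule gives
\[
  T\le\dkl\mu{R^{\otimes n}}=\EV_\mu[-\log\beta_N]-\mathrm H_\mu(N)
\]
where $\mathrm H_\mu$ is entropy under $\mu$.
We have $\beta_1=b_{n,1}$, $\beta_j\ge j^{-j}/e$ and $\mu(N=j)\le2\lambda^{j-1}/j!$.
So the first term is at most $\tau_{n,1}+C\lambda$.
Also $c\lambda\le\mu(N=2)\le\lambda$, so $\mathrm H_\mu(N)\ge c\lambda\log(1/\lambda)$.
For small $\lambda$ this dominates $C\lambda$.
\qed

\subsection{Proof of Theorem~\ref{thm:ladder}}

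(i) Put $b=b_{n,k+1}\ge1/(e\sqrt{k+1})$, $\Lambda=(k+2)/\eta\ge2$ and $\varepsilon=\eta/10$.
Take a median as the center.
By Lemma~\ref{lem:basic}(iv), $\cV\le C(k+1)$.
Choose $1\le\Gamma\le C\log\Lambda$ with $w(\Gamma-1)\le\eta b/4$.
By Lemma~\ref{lem:basic}(i), the event $E_0=E\cap\{-1<S\le\Gamma-1\}$ satisfies
\begin{equation}
\label{eq:E0}
  \nu(E_0)\ge b\,(1+3\eta/4)
\end{equation}

\paragraph{Step 1: the clipping level.}
Let $Q$ be the mixture of the law of $\xi$ under $\omega$, with weight $1-\varepsilon/n$, and an atom at $0$.
Put $\Omega(t)=Q([-t,t])$.
We choose $M\ge1+\Gamma$ with
\begin{equation}
\label{eq:M}
  \Omega(M-\Gamma)\ge(1-\varepsilon)\,\Omega(M)
\end{equation}
If $n\ge\cV/\varepsilon$, then $\Omega(1)\ge1-\varepsilon$ and $M=1+\Gamma$ works.
Otherwise $n\le\Lambda^C$, and since $\Omega(1)\ge\varepsilon/n$, some $M=1+l\Gamma$ with $1\le l\le\lceil\varepsilon^{-1}\log(n/\varepsilon)\rceil$ works.
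Use the first exponential bound of Lemma~\ref{lem:basic}(v) in the first case and the second bound in the second case.
This gives
\begin{equation}
\label{eq:poly}
  M\le\Lambda^C,\qquad \EV_\nu\Sigma^2\le\Lambda^C,\qquad \EV_\nu e^{-\Sigma}\le\exp(\Lambda^C)
\end{equation}

\paragraph{Step 2: an antichain bound.}
Fix an interval of length $\Gamma$.
For $n$ independent values from $Q$, let $\pi$ be the probability that their sum lies in this interval and that $\max\{N_+,N_-\}\ge k+1$.
We claim that $\pi\le b/(1-\varepsilon)$.

Take independent sequences $U_l$, $V_l$ and $W_l$ from $Q$ conditioned on $(M,\infty)$, $(-\infty,-M)$ and $[-M,M]$.
If one of the first two classes is null, use any constant in that class.
For $i,j\ge0$ with $i+j\le n$, put
\[
  s(i,j)=\sum_{l\le i}U_l+\sum_{l\le j}V_l+\sum_{l\le n-i-j}W_l,\qquad
  \pi_{ij}=Q^{\otimes n}(N_+=i,\,N_-=j)
\]
The sum $s(i,j)$ increases in $i$ and decreases in $j$.
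Let $\mathcal S$ be the random set of pairs for which $\max\{i,j\}\ge k+1$, $s(i,j)$ lies in the interval, and $|W_{n-i-j+1}|\le M-\Gamma$.
The last variable is independent of $s(i,j)$, so \eqref{eq:M} gives
\[
  (1-\varepsilon)\,\pi\le\EV\sum_{(i,j)\in\mathcal S}\pi_{ij}
\]

Suppose that $\mathcal S$ contains distinct pairs $(i,j)$ and $(i',j')$ with $i\le i'$ and $j\ge j'$.
Then $s(i,j)\le s(i,j')\le s(i',j')$.
If $j>j'$, we have $s(i,j-1)-s(i,j)=W_{n-i-j+1}-V_j>\Gamma$.
If $i<i'$, we have $s(i',j')-s(i'-1,j')=U_{i'}-W_{n-i'-j'+1}>\Gamma$.
In either case $s(i,j)$ and $s(i',j')$ cannot both lie in the interval.
So $\mathcal S$ can be listed with both coordinates strictly increasing.

Its first pair has a coordinate that is at least $k+1$.
Say this is $i$; the other case is symmetric.
Then every pair in $\mathcal S$ has $Q^{\otimes n}(N_+=i)\le b$, by Lemma~\ref{lem:binomial}(iii) and the choice of the median.
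Given $N_+=i$, the count $N_-$ has the law of $K_{n-i}$, the number of successes among the first $n-i$ terms of one sequence of independent trials whose success probability does not depend on $i$.
Since $K_{n-i}$ is nonincreasing in $i$, for fixed $\mathcal S$ the events $\{K_{n-i}=j\}$ with $(i,j)\in\mathcal S$ are disjoint.
Hence $\sum_{\mathcal S}\pi_{ij}\le b$, which proves the claim.

The measure $Q^{\otimes n}$ dominates $1-\varepsilon$ times the law of $(\xi_1,\dots,\xi_n)$ under $\nu$.
Also $(1-\varepsilon)^{-2}\le1+\eta/4$.
So the claim and \eqref{eq:E0} give
\[
  \nu\bigl(E_0\cap\{N_+\le k,\ N_-\le k\}\bigr)\ge\eta b/2\ge\Lambda^{-C}
\]

\paragraph{Step 3: locating the exceptional values.}
By Chebyshev's inequality, \eqref{eq:poly} and the pigeonhole principle, there are $a,a'\le k$ and an event $E_1\subseteq E_0$ with $\nu(E_1)\ge\Lambda^{-C}$ on which $N_+=a$, $N_-=a'$ and $|\Sigma|\le\Lambda^C$.
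Call $\xi_i$ exceptional if $|\xi_i|>M$.
By \eqref{eq:x}, on $E_1$ the exceptional values sum to $x+S-\Sigma+(a-a')M$, which is within $\Lambda^C$ of $x$.

Under $\nu$, given the class of every coordinate, the exceptional values are independent, and each has one of two laws according to its sign.
Call such a value light if its integer part has probability less than $\delta$ under the corresponding law.
Given the other exceptional values, the constraint on the sum leaves at most $\Lambda^C$ possible integer parts for each one.
So the part of $E_1$ with a light value has measure at most $2k\Lambda^C\delta$.
Take $\delta=\Lambda^{-C'}$, with $C'$ absolute and large enough to make this at most $\nu(E_1)/2$.

At most $\delta^{-2k}$ lists of integer parts remain.
So there is an event $E_2\subseteq E_1$ with $\nu(E_2)\ge\Lambda^{-C(k+1)}$ on which the integer parts are fixed.
Write them as $u_1\ge\dots\ge u_a$ for the values above $M$, and $v_1\le\dots\le v_{a'}$ for those below $-M$.
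They satisfy
\begin{equation}
\label{eq:levels}
  \sum_iu_i+\sum_jv_j\ge x-\Lambda^C
\end{equation}

\paragraph{Step 4: the $k$-face.}
Let $G_i=\{\xi\ge u_i\}$ for $i\le a$, let $H_{j-1}=\{\xi<v_j\}$ for $1\le j\le a'$, and let $H_{a'}=\{\xi<-M\}$.
Take the remaining $G_i$ to be $\cX$ and the remaining $H_j$ to be empty.
The resulting $k$-face $B$ contains $E_2$.
It lies in $\{h>0\}^n$ because $H_0\supseteq\{h=0\}$.
By \eqref{eq:com},
\[
  \mu(B)\ge e^{-\Gamma}\nu(E_2)\ge\Lambda^{-C(k+1)}
\]
On $B$, the $i$th largest value of $\xi$ is at least $u_i$ for $i\le a$, and the $j$th smallest is at least $v_j$ for $j\le a'$.
Every other value is at least $-M$, and so is at least its clipped value.
Therefore
\[
  \sum_i\xi_i\ge\sum_iu_i+\sum_jv_j+\sum_i\kappa(\xi_i)-2kM
\]
By \eqref{eq:x} and \eqref{eq:levels}, $S\ge\Sigma-\Lambda^C$ on $B$.
Since $e^T\le1/b$, \eqref{eq:poly} gives $\EV_\nu[e^{T-S};B]\le\exp(\Lambda^C)$.
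Lemma~\ref{lem:basic}(iii) now yields $\ov(E,B)\ge\exp(-\Lambda^C)$.

\medskip
(ii) On $\{0,1\}$ let $P(1)=s$, let $N$ count the ones, and take $E=\{N=k+1\}$.
Its dependence is $\tau_{n,k+1}$.
A nonempty $k$-face is an interval of values of $N$ whose left endpoint is at most $k$ or at least $n-k\ge k+2$.
As $s\to0$, the law of $N$ given such an interval concentrates on its left endpoint.
There are finitely many intervals, so $\theta_k(\cA)\to0$.
\qed

\subsection{Proofs for Sections~\ref{sec:finite} and~\ref{sec:classical}}

\begin{proof}[Proof of Corollary~\ref{cor:interior}]
(i) The only face that meets $E$ is $\cX^n$, so $\theta(\cA)=p$ and Theorem~\ref{thm:main} applies.

(ii) A $(j-1)$-face that meets the event has every $H_l$ empty and every $G_i$ nonempty.
It therefore contains all samples in which every letter occurs at least $j$ times, and the probability of these tends to one.
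So $\theta_{j-1}(\cA_n)\to0$.
By Theorem~\ref{thm:ladder}(i), for each $\eta\in(0,1]$ we have $\TC(\cA_n)>\tau_{n,j}-\eta$ for all large $n$.
Lemma~\ref{lem:binomial}(i) gives the limit of $\tau_{n,j}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chernoff}]
By \eqref{eq:split}, it suffices to show that $J\le\dkl\omega P$.
In the first case $\omega$ is a finite convex combination of points of $\cA$, so it lies in $\cA$.
In the second, let $\lambda>0$ satisfy $\EV_Pe^{\lambda\ell}<\infty$.
Then $\ell_+$ is $\omega$-integrable, because $\omega\le P/p$, and $\EV_\omega\ell\ge a$ by exchangeability.
The Donsker--Varadhan inequality gives $\dkl\omega P\ge\lambda a-\log\EV_Pe^{\lambda\ell}$.

For optimality, take the half-space $\{N\ge k+1\}$ on two letters and let $P(1)\to0$.
It falls under both cases, and for small $P(1)$ we have $\Pr(N=k+1)=b_{n,k+1}\,e^{-nJ}$.
The conditioned count concentrates on $k+1$.
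So the slack tends to $\tau_{n,k+1}$, and $\theta_k(\cA)\to0$ as in the proof of Theorem~\ref{thm:ladder}(ii).
\end{proof}

\end{document}
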